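\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\F}{\mathcal{F}}

\title{The Exact Subsumption Boundary of Monotone Temporal Aggregation\\ and Its Cost in Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk score that applies a monotone head to exponentially weighted moving averages (EWMAs) of monotonically transformed exposures cannot fall when an exposure rises. \citet{tan2026a} proved this guarantee, placed several hand-crafted statistics inside or outside the rank closure of one such channel, and left the trailing-window mean open. We characterize the statistics that a bank of channels can rank and determine how many channels they require. The guarantee holds for a dominance order strictly larger than the coordinatewise one, and a statistic lies in the rank closure if and only if it respects that order. Window means of length $3\le w<T$, where $T$ is the horizon, are outside the closure at any width. The window mean of length two and the proper window maxima need exactly $L$ channels on $L+1$ exposure levels. Inside the boundary, the worst-case width is $2^{\Theta(T)}L$, and the worst-case width for uniform error $\varepsilon$ on Lipschitz targets is $2^{\Theta(T)}/\varepsilon$. For Lipschitz targets that respect the order with a positive margin, the dependence on resolution drops to $\log\log L$. This rate is sharp, and one explicit target needs $2^{\Theta(T)}\log\log L$ channels. For linear targets with a margin, the dependence on resolution disappears.
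\end{abstract}

\section{Introduction}

A lender that scores a history of exposures may have to certify that raising any one exposure never lowers the score. \citet{tan2026a} meets this requirement with a recurrent model whose state is a learned EWMA and a running maximum. Theorem~1 of that paper proves that the model is coordinatewise monotone. Its Proposition~2, the \emph{subsumption boundary}, says which of a list of standard statistics a single EWMA channel can rank correctly on finite samples. Sums, breach counts, the last value and the two extremes can be ranked. The longest run and the early-window EWMA cannot. The trailing-window mean is left unresolved.

Those results concern one channel and a finite list of targets. A practitioner whose model misses a statistic will usually add channels, and needs to know whether that can help and how many to add. We answer both questions for any number of channels, with arbitrary monotone transforms and heads. The running maximum and minimum are supplied free of charge.

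\paragraph{Claims.}
Throughout, $T\ge3$ is the horizon and $L+1$ is the number of exposure levels.
\begin{itemize}
\item \textbf{C1 (exact boundary).} Every score respects an explicit dominance order, and every statistic that respects the order can be interpolated on any finite set. The best uniform error for a continuous statistic is half its largest violation of the order.
\item \textbf{C2 (windows).} No window mean or window maximum of length $1<w<T$ lies in the rank closure of a bank of fixed width. For means with $w\ge3$, unlimited width does not help.
\item \textbf{C3 (worst-case width).} Statistics inside the boundary need $2^{\Theta(T)}L$ channels in the worst case.
\item \textbf{C4 (width under a margin).} At a fixed horizon, Lipschitz statistics with a margin need $O(\log\log L)$ channels, and some need that many. Linear ones need $O(1)$.
\end{itemize}

\paragraph{Contributions.}
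C1 strengthens Tan's monotonicity theorem and supplies its converse. Its proof is short once the order is identified. C2 settles Tan's open case. Most of the work is in C3 and C4, whose upper and lower bounds match in $L$ up to a constant factor and in $T$ up to the base of the exponential.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} defines the model and proves C1. Section~\ref{sec:hard} builds the target used in the exponential lower bounds, and Section~\ref{sec:results} establishes C2--C4. Section~\ref{sec:discussion} describes the scope of the results. Two constructions are deferred to the appendices.

\section{Related Work}\label{sec:related}

\subsection{Monotone architectures}
Min--max networks approximate all continuous monotone functions of a fixed feature vector \citep{sill1997}, and \citet{mikulincer2022} study the size and depth that monotone networks need. Our question concerns what the temporal features lose before such a network sees them. Without sign constraints, state-space models with nonlinear layers are universal \citep{wang2023}. The closest work is \citet{tan2026a} and its companion \citep{tan2026b}, which extends the coordinatewise guarantee to banks with gates and leaky maxima. We return to those extensions in Section~\ref{sec:discussion}.

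\subsection{Dominance orders and their dimension}
\citet{chambers2020} characterize the comparisons of streams on which all exponential discounters agree, and \citet{dietz2016} study agreement over classes of both discount and utility functions. The order used here is of this kind, and we claim no novelty for the idea of such an order. Counting the scalar criteria needed to describe an order goes back to \citet{dushnik1941}. \citet{sarangi2025} bring that question to neural set models. For containment of multisets of size at most $k$ over $n$ elements, they bound the embedding dimension between $\log_2\log_3 n$ and $(k+2)^{k+2}\log n$, and they derive universal monotone models from such embeddings. Their order is different from ours, and their element maps need not be monotone.

\subsection{Combinatorial and quantization tools}
The double logarithm in C4 comes from two classical arguments. One is repeated use of the Erd\H{o}s--Szekeres theorem \citep{erdos1935}, also employed by \citet{sarangi2025}. The other is the Hajnal--Spencer construction of suitable families of permutations \citep{spencer1971}. We combine the latter with shifted multiscale grids in the spirit of \citet{kolmogorov1957}. The polynomials behind C3 are produced by noise shaping, as in \citet{gunturk2003,gunturk2005}. Double zeros of power series with coefficients in $\{-1,0,1\}$ were studied by \citet{shmerkin2006}. Our construction must also control the sign on all of $(0,1)$.

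\paragraph{Positioning.}
To our knowledge, earlier work gives neither an exact boundary nor width bounds for monotone EWMA banks. The only external results used without proof are the Erd\H{o}s--Szekeres theorem and the bound $\operatorname{lcm}(1,\dots,T)<3^T$ of \citet{hanson1972}.

\section{Monotone Channel Banks: Problem and Guarantee}\label{sec:method}

\subsection{Problem setup}
We index a sequence $x=(x_0,\dots,x_{T-1})\in\mathbb R_{\ge0}^T$ by lag, so $x_0$ is the most recent exposure. A \emph{statistic} is a real function of $x$. Norms and Lipschitz constants refer to $\|\cdot\|_\infty$. A \emph{channel} is a statistic
\[
e(x)=\sum_{j=0}^{T-1}\alpha^j g(x_j),\qquad 0<\alpha<1,\quad g\text{ non-decreasing}.
\]
The class $\F_K$ of \emph{scores of width $K$} consists of the functions
\[
f(x)=F\bigl(e_1(x),\dots,e_K(x),\ \max_j x_j,\ \min_j x_j\bigr),
\]
where each channel has its own decay and transform, and $F$ is non-decreasing in each argument. Put $\F=\bigcup_K\F_K$. Tan's separable family and two-state model both lie in $\F_1$.

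For a finite set $X$ of sequences, let $\wid(S,X)$ be the least $K$ for which some $f\in\F_K$ satisfies
\[
S(x)>S(y)\ \Longrightarrow\ f(x)>f(y)\qquad(x,y\in X),
\]
or $\infty$ if there is none. Following Tan, $S$ lies in the \emph{rank closure} of $\F_K$ if $\wid(S,X)\le K$ for every finite $X$ on which $S$ takes distinct values. It lies in the rank closure of $\F$ if all these widths are finite. We also write
\[
G_L=\{0,\tfrac1L,\dots,1\}^T,\qquad
\err_K(S)=\inf_{f\in\F_K}\ \sup_{[0,1]^T}|f-S|,\qquad \err_\infty(S)=\inf_K\err_K(S).
\]
A function $\psi$ \emph{separates} the ordered pair $(x,y)$ if $\psi(x)>\psi(y)$. The $K+2$ arguments of $F$ are the \emph{states} of the score.

\begin{lemma}[Width is a separation problem]\label{lem:sep}
\begin{enumerate}
\item[(i)] If no state of $f$ separates $(x,y)$, then $f(x)\le f(y)$. Hence $|f-S|\ge\frac12(S(x)-S(y))$ at $x$ or at $y$.
\item[(ii)] If $K$ channels, together with $\max$ and $\min$, separate all pairs in $X$ with $S(x)>S(y)$, then some $f\in\F_K$ equals $S$ on $X$.
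\item[(iii)] If $S$ is $1$-Lipschitz and $\wid(S,G_L)\le K$, then $\err_K(S)\le1/(2L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is monotonicity of $F$. For (ii), let $\psi=(\psi_k)$ be the vector of states and take
\[
F(z)=\max_{x\in X}\Bigl\{S(x)-C\max_k(\psi_k(x)-z_k)^+\Bigr\}.
\]
At $z=\psi(y)$, the term $x=y$ equals $S(y)$. Every term with $S(x)>S(y)$ carries a positive penalty, so $F(\psi(y))=S(y)$ on $X$ for large $C$.

For (iii), parts (i) and (ii) give $f\in\F_K$ equal to $S$ on $G_L$. Let $\pi$ round each entry to the nearest level, with ties rounded down. This is a non-decreasing scalar map, so it can be absorbed into the transforms and commutes with $\max$ and $\min$. Thus $f\circ\pi\in\F_K$, and $f\circ\pi=S\circ\pi$ is within $1/(2L)$ of $S$ on $[0,1]^T$.
\end{proof}

\subsection{The dominance order}
For a binary word $u$, let $P_u(\alpha)=\sum_j u_j\alpha^j$. Let $[x>\tau]$ be the word with entries $\mathbf 1[x_j>\tau]$. Define
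\[
x\sqsubseteq y\iff P_{[x>\tau]}(\alpha)\le P_{[y>\tau]}(\alpha)\quad\text{for all }\tau\ge0,\ \alpha\in(0,1).
\]
A statistic is \emph{consistent} if $x\sqsubseteq y$ implies $S(x)\le S(y)$. For binary words, $u\sqsubseteq v$ means $P_u\le P_v$ on $(0,1)$. The number $P_u(1/2)$ orders words lexicographically, so $u\sqsubseteq v$ fails whenever $u$ is lexicographically larger than $v$.

\begin{lemma}[States respect dominance]\label{lem:dom}
We have $x\sqsubseteq y$ if and only if $e(x)\le e(y)$ for every channel $e$. In that case also $\max x\le\max y$ and $\min x\le\min y$.
\end{lemma}
\begin{proof}
If all entries of $x$ and $y$ lie among $t_0<\dots<t_s$, telescoping gives
\begin{equation}\label{eq:layers}
e(x)-e(y)=\sum_{\ell=1}^s\bigl(g(t_\ell)-g(t_{\ell-1})\bigr)\,p_\ell(\alpha),
\qquad p_\ell=P_{[x>t_{\ell-1}]}-P_{[y>t_{\ell-1}]}.
\end{equation}
This is non-positive when $x\sqsubseteq y$. For the converse take $g=\mathbf 1[\,\cdot>\tau]$. If $\max x>\max y$, dominance fails at $\tau=\max y$. If $\min x>\min y$, it fails at $\tau=\min y$.
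\end{proof}

Call a polynomial of degree less than $T$ with coefficients in $\{-1,0,1\}$ \emph{winning} if it is positive somewhere in $(0,1)$. For each winning polynomial choose one point where it is positive. Let $\mathcal A$ be the set of chosen points and $\beta>0$ the least of the resulting values. Then $|\mathcal A|\le3^T$.

\subsection{The guarantee and its converse (C1)}

\begin{theorem}[Exact boundary]\label{thm:boundary}
\begin{enumerate}
\item[(i)] Every $f\in\F$ is consistent.
\item[(ii)] A statistic $S$ lies in the rank closure of $\F$ if and only if it is consistent. In that case some score equals $S$ on any given finite set, and $\wid(S,G_L)\le3^TL$.
\item[(iii)] If $S$ is continuous on $[0,1]^T$, then
\[
\err_\infty(S)=\tfrac12\sup\{S(x)-S(y):\ x,y\in[0,1]^T,\ x\sqsubseteq y\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Combine Lemmas~\ref{lem:dom} and~\ref{lem:sep}(i).

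(ii) If $x\sqsubseteq y$ and $S(x)>S(y)$, then no score orders $\{x,y\}$ correctly. Conversely, suppose $S$ is consistent on a finite set $X$. For each pair in $X$ with $S(x)>S(y)$, the polynomial $P_{[x>\tau]}-P_{[y>\tau]}$ is winning for some $\tau$. A channel with transform $\mathbf 1[\,\cdot>\tau]$ and decay in $\mathcal A$ then separates the pair, and Lemma~\ref{lem:sep}(ii) applies. On $G_L$ the thresholds $0,1/L,\dots,(L-1)/L$ suffice.

(iii) Let $\delta$ be the supremum. The bound $\err_\infty(S)\ge\delta/2$ follows from (i). The function
\[
\bar S(y)=\sup\{S(x):x\in[0,1]^T,\ x\sqsubseteq y\}-\delta/2
\]
is consistent on the cube and within $\delta/2$ of $S$. Interpolate it on $G_L$ as in (ii), and precompose with the rounding map $\pi$. The error is at most $\delta/2+\sup|S\circ\pi-S|$, which tends to $\delta/2$ as $L\to\infty$.
\end{proof}

Coordinatewise comparison implies dominance, so (i) contains Tan's Theorem~1. By Lemma~\ref{lem:dom}, the guarantee holds for no larger relation. Tan's witnesses for the longest run and the early window are pairs with $x\sqsubseteq y$, so both failures persist at every width.

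\section{A Hard Consistent Target}\label{sec:hard}

We now construct one statistic that forces a bank to use many different decays and, for each decay, many different transforms. Set
\[
m=\max\{0,\lfloor(T-61)/9\rfloor\},\qquad N=2^m=2^{T/9-O(1)}.
\]

\subsection{Comparisons visible only at particular decays}

\begin{lemma}[Disjoint sign changes]\label{lem:dips}
There are binary words $u^i,v^i$ of length $T-2m-2$, indexed by $i\in\{0,1\}^m$, with the following properties. Each $p^i=P_{v^i}-P_{u^i}$ is at least $-1$ on $(0,1)$. The sets $J_i=\{\alpha\in(0,1):p^i(\alpha)<0\}$ are non-empty and pairwise disjoint.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dips}.
\end{proof}

\subsection{Combining the comparisons in one statistic}
For a non-zero word $u$ of length $T$, put
\[
Q_u(x)=\max_{z\in\{0,1\}^T:\ u\sqsubseteq z}\ \ \min_{j:\,z_j=1}x_j,
\]
and put $Q_0\equiv1$. For $u\ne0$ and $\tau\ge0$,
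\begin{equation}\label{eq:Q}
Q_u(x)>\tau\iff u\sqsubseteq[x>\tau].
\end{equation}
Indeed, the left side says that some $z\sqsupseteq u$ lies coordinatewise below $[x>\tau]$. Thus every $Q_u$ is consistent. It is also piecewise linear and $1$-Lipschitz.

Encode $i\in\{0,1\}^m$ as a \emph{tag} $\sigma^i$ of length $2m$, replacing each bit $0$ by $(\frac12,\frac12)$ and each bit $1$ by $(1,0)$. Define words of length $T$ by
\[
\bar u^i=([\sigma^i>0],\,0,\,1,\,u^i),\qquad \bar\sigma^i=([\sigma^i>\tfrac12],\,0,\dots,0).
\]
The target is
\[
S^\star(x)=\max_i\ \min\bigl\{Q_{\bar u^i}(x),\ Q_{\bar\sigma^i}(x)-\tfrac12\bigr\}.
\]
It is consistent, piecewise linear and $1$-Lipschitz.

\begin{lemma}[Hard pairs]\label{lem:pairs}
Let $0\le\xi\le\xi'\le s<t\le\zeta\le\zeta'\le\frac12$, and let
\[
x=\bigl(\sigma^i,\ \xi,\ \zeta,\ s+(t-s)u^i\bigr),\qquad
y=\bigl(\sigma^i,\ \xi',\ \zeta',\ s+(t-s)v^i\bigr),
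\]
where $s$ is added entrywise. Then $S^\star(x)\ge t$ and $S^\star(y)\le s$. Neither $\max$ nor $\min$ separates $(x,y)$. A channel that separates $(x,y)$ has $\alpha\in J_i$ and
\begin{equation}\label{eq:peak}
g(t)-g(s)>\bigl(g(\xi')-g(\xi)\bigr)+\bigl(g(\zeta')-g(\zeta)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We have $[x>\tau]=\bar u^i$ for $s\le\tau<t$, and $[x>\tau]=\bar\sigma^i$ for $\frac12\le\tau<1$. So $Q_{\bar u^i}(x)\ge t$ and $Q_{\bar\sigma^i}(x)\ge1$, which gives $S^\star(x)\ge t$.

Next, $P_{[y>s]}(\alpha)-P_{\bar u^i}(\alpha)=\alpha^{2m+2}p^i(\alpha)$ is negative on $J_i$. Hence $Q_{\bar u^i}(y)\le s$ by \eqref{eq:Q}. For $i'\ne i$, consider the first bit at which $i'$ and $i$ differ.
\begin{itemize}
\item If that bit of $i'$ is $0$, the corresponding blocks of $\bar u^{i'}$ and $[y>s]$ are $11$ and $10$. Then $\bar u^{i'}$ is lexicographically larger, so $Q_{\bar u^{i'}}(y)\le s$.
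\item If it is $1$, the corresponding blocks of $\bar\sigma^{i'}$ and $[y>\frac12]$ are $10$ and $00$. In the same way, $Q_{\bar\sigma^{i'}}(y)\le\frac12$.
\end{itemize}
Every term in the maximum defining $S^\star(y)$ is therefore at most $s$.

Outside the shared tag, the extremes of $x$ are $\xi,\zeta$ and those of $y$ are $\xi',\zeta'$. So $\max$ and $\min$ do not separate the pair. Finally,
\[
\frac{e(y)-e(x)}{\alpha^{2m}}=\bigl(g(\xi')-g(\xi)\bigr)+\alpha\bigl(g(\zeta')-g(\zeta)\bigr)+\alpha^2p^i(\alpha)\bigl(g(t)-g(s)\bigr).
\]
If this is negative, then $p^i(\alpha)<0$, and \eqref{eq:peak} follows from $p^i(\alpha)\ge-1$ and $\alpha<1$.
\end{proof}

\section{Results}\label{sec:results}

Table~\ref{tab:results} collects the width bounds. The notion of margin is defined in Section~\ref{sec:margin}.

\begin{table}[ht]
\centering
\caption{Channels needed to rank a target on $G_L$. The exponential lower bounds are stated for even $L$. Implied constants are absolute.}\label{tab:results}
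\begin{tabular}{lll}
\toprule
Claim & Target & Width\\
\midrule
C2 & Window mean, $3\le w<T$ & $\infty$\\
C2 & Window mean with $w=2$; window maximum, $2\le w<T$ & exactly $L$\\
C3 & Worst consistent statistic & $2^{\Theta(T)}L$\\
C4 & Any statistic with margin $\gamma$ & $O(T^56^T\gamma^{-2}\log\log L)$\\
C4 & An explicit statistic with margin $2^{-O(T)}$ & $2^{\Theta(T)}\log\log L$\\
C4 & Any linear statistic with margin $\gamma$ & $O(T^43^T\gamma^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The window tier (C2)}
Write $W_w(x)=\frac1w\sum_{j<w}x_j$ and $V_w(x)=\max_{j<w}x_j$.

\begin{theorem}[Trailing windows]\label{thm:windows}
\begin{enumerate}
\item[(i)] For $3\le w<T$, the mean $W_w$ lies outside the rank closure of $\F$, and
\[
\err_\infty(W_w)\ge\frac{\min\{\lfloor w/3\rfloor,\,T-w\}}{2w}.
\]
\item[(ii)] Let $S=W_2$, or $S=V_w$ with $2\le w<T$. Then $S$ is consistent and $\wid(S,G_L)=L$ for all $L\ge1$. Moreover, $S$ lies outside the rank closure of $\F_K$ for every $K$.
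\item[(iii)] For $2\le w<T$ and $K\ge0$, we have $\err_K(V_w)=1/(2K+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k=\min\{\lfloor w/3\rfloor,T-w\}$. Starting at lag $w-3k$, place the blocks $0^k1^k1^k0^k$ in $x$ and $1^k0^k0^k1^k$ in $y$, with zeros elsewhere. Then
\[
P_y(\alpha)-P_x(\alpha)=\alpha^{w-3k}(1+\alpha+\dots+\alpha^{k-1})(1-\alpha^k)^2(1+\alpha^k)\ge0.
\]
So $x\sqsubseteq y$, whereas $W_w(x)-W_w(y)=k/w$. Apply Theorem~\ref{thm:boundary}.

(ii) Suppose $S(x)>S(y)$. We claim that $[x>\tau]$ is lexicographically larger than $[y>\tau]$ for some $\tau$. For $V_w$, take $\tau=V_w(y)$. For $W_2$, the identity $x_0+x_1=\int_0^\infty\#\{j<2:x_j>\tau\}\,d\tau$ gives a threshold at which $x$ has more ones than $y$ in the first two positions. A two-bit word with more ones is lexicographically larger, which proves the claim. Hence $S$ is consistent, and $L$ threshold channels with decay $\frac12$ suffice on $G_L$.

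For the lower bound, let $1\le\ell\le L$, and take $w=2$ in the case of $W_2$. Let $x^\ell$ have the entry $\ell/L$ at lag $w-1$. Let $y^\ell$ have $(\ell-1)/L$ at lag $w-2$ and $1$ at lag $w$. All other entries are zero. Then $S(x^\ell)>S(y^\ell)$, and neither extreme separates the pair. Normalize $g(0)=0$. A channel separates the pair exactly when
\[
\alpha\,g(\ell/L)>g((\ell-1)/L)+\alpha^2g(1).
\]
This forces $g((\ell-1)/L)<\alpha g(1)<g(\ell/L)$, which holds for at most one $\ell$. So $L$ channels are needed. With $L=2K+1$, the $K+1$ pairs with odd $\ell$ give $2K+2$ sequences with distinct values of $S$ that no score in $\F_K$ orders correctly.

(iii) Take $L=K+1$. One of the pairs above is not separated, and its gap is $1/(K+1)$. This gives the lower bound. For the upper bound, the channel with decay $\frac12$ and transform $\mathbf 1[\,\cdot>\tau]$ is at least $2^{1-w}$ exactly when $V_w>\tau$. Use the thresholds $\tau=k/(K+1)$ for $1\le k\le K$. If $V_w$ exceeds $n$ of them, let the head return $(n+\frac12)/(K+1)$.
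\end{proof}

This answers the question in Appendix~B of \citet{tan2026a} negatively for every $1<w<T$. That appendix observes that moving a single exposure cannot provide a witness. The pair in (i) moves exposures in both directions at once. At Tan's horizon $T=24$, the window means of lengths $3$, $6$ and $12$ each stay at uniform distance at least $1/6$ from every bank.

\subsection{Worst-case width (C3)}

\begin{theorem}[Exponentially many channels]\label{thm:worst}
For every $L\ge1$,
\[
NL\le\wid(S^\star,G_{2L})\le2\cdot3^TL,
\]
and $\err_K(S^\star)\ge1/(4L)$ whenever $K<NL$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:boundary}(ii). Put $h=1/(2L)$. For each $i$ and each $1\le\ell\le L$, take the pair of Lemma~\ref{lem:pairs} with
\[
\xi=0,\qquad \xi'=s=(\ell-1)h,\qquad t=\zeta=\ell h,\qquad \zeta'=\tfrac12.
\]
Both sequences lie in $G_{2L}$, and their values of $S^\star$ differ by at least $h$. A separating channel has $\alpha\in J_i$, which determines $i$. By \eqref{eq:peak}, it also satisfies
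\[
g(\ell h)-g((\ell-1)h)>\tfrac12\bigl(g(\tfrac12)-g(0)\bigr),
\]
which determines $\ell$. Each channel therefore separates at most one of the $NL$ pairs. Lemma~\ref{lem:sep}(i) gives both lower bounds.
\end{proof}

\begin{corollary}[Width at a given accuracy]
For $0<\varepsilon<\frac14$, let $K(\varepsilon)$ be the least $K$ such that $\err_K(S)\le\varepsilon$ for every consistent $1$-Lipschitz $S$. Then
\[
\frac{N}{8\varepsilon}\le K(\varepsilon)\le\frac{3^T}{\varepsilon}.
\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:boundary}(ii) and Lemma~\ref{lem:sep}(iii) with $L=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$. For the lower bound, let $L$ be the largest integer below $1/(4\varepsilon)$. Then $2L\ge L+1\ge1/(4\varepsilon)$, and Theorem~\ref{thm:worst} applies.
\end{proof}

The obstruction also affects classification with only three exposure levels. For $L=1$, the proof gives $2N$ sequences, exactly half of which satisfy $S^\star\ge\frac12$. Thresholding any score of width $K$ misclassifies at least $N-K$ of them. Until $K$ is exponential in $T$, the error rate on this set is essentially $\frac12$ or worse.

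\subsection{Width under a margin (C4)}\label{sec:margin}
A statistic has \emph{margin} $\gamma\in(0,1]$ if it is $1$-Lipschitz and
\[
x\sqsubseteq y\ \Longrightarrow\ S(y)-S(x)\ge\gamma\|x-y\|.
\]

\begin{lemma}[A statistic with a margin]\label{lem:lambda}
The statistic $\Lambda(x)=\frac1T\sum_jx_j/(j+1)$ has margin $1/(T3^T)$.
\end{lemma}
\begin{proof}
It is $1$-Lipschitz, and
\[
\Lambda(y)-\Lambda(x)=\frac1T\int_0^\infty\!\!\int_0^1\bigl(P_{[y>\tau]}-P_{[x>\tau]}\bigr)(\alpha)\,d\alpha\,d\tau.
\]
If $x\sqsubseteq y$, the inner integral is a non-negative integer multiple of $1/\operatorname{lcm}(1,\dots,T)>3^{-T}$. It is positive whenever the two words differ. They differ on a set of thresholds of measure at least $\|x-y\|$.
\end{proof}

Mixing any consistent $1$-Lipschitz statistic with a small multiple of $\Lambda$ gives it a positive margin. Statistics with a margin are therefore dense among the consistent $1$-Lipschitz ones on $[0,1]^T$.

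\begin{theorem}[Doubly logarithmic width]\label{thm:margin}
There is an absolute constant $C$ such that the following hold for all $L\ge4$.
\begin{enumerate}
\item[(i)] If $S$ has margin $\gamma$, then
\[
\wid(S,G_L)\le CT^56^T\gamma^{-2}\log_2\log_2L.
\]
The channels can be chosen to depend only on $T$, $\gamma$ and $L$.
\item[(ii)] The statistic $S^{\star\star}=\frac34S^\star+\frac14\Lambda$ has margin $1/(4T3^T)$, and
\[
\wid(S^{\star\star},G_{2L})\ge N\log_2\log_2L.
\]
Moreover, $\err_K(S^{\star\star})\ge1/(8L)$ whenever $K<N\log_2\log_2L$.
\item[(iii)] If $S$ is linear and has margin $\gamma$, then $\wid(S,X)\le CT^43^T\gamma^{-2}$ for every finite set $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (iii) are proved in Appendix~\ref{app:margin}. The margin in (ii) follows from Lemma~\ref{lem:lambda} and the consistency of $S^\star$.

Consider a bank with $K<N\log_2\log_2L$ channels. Some $J_i$ contains the decays of only $k<\log_2\log_2L$ of them, and then $L\ge2^{2^k}+1$. Put $h=1/(2L)$. To each of these $k$ channels associate the increments
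\[
\Delta_\ell=g(\ell h)-g((\ell-1)h),\qquad 1\le\ell\le L.
\]
By the Erd\H{o}s--Szekeres theorem, any $n^2+1$ reals contain a weakly monotone subsequence of length $n+1$. Applying it $k$ times gives $\ell_1<\ell_2<\ell_3$ along which all $k$ increment sequences are monotone. Each therefore satisfies $\Delta_{\ell_2}\le\Delta_{\ell_1}+\Delta_{\ell_3}$.

Take the pair of Lemma~\ref{lem:pairs} with this $i$ and
\[
(\xi,\xi')=((\ell_1-1)h,\ell_1h),\qquad (s,t)=((\ell_2-1)h,\ell_2h),\qquad (\zeta,\zeta')=((\ell_3-1)h,\ell_3h).
\]
The $k$ channels fail \eqref{eq:peak}, and the others have decays outside $J_i$. So no state separates the pair. Since $\|x-y\|=h$,
\[
S^{\star\star}(x)-S^{\star\star}(y)\ge\tfrac34h-\tfrac14h=\tfrac h2.
\]
Lemma~\ref{lem:sep}(i) finishes the proof.
\end{proof}

By (i) and Lemma~\ref{lem:sep}(iii), the error for a statistic with a margin decreases doubly exponentially in the number of channels. By (ii), this cannot be improved in general. Approximating $S^{\star\star}$ within a small $\varepsilon$ takes $2^{\Theta(T)}\log\log(1/\varepsilon)$ channels, and no finite bank represents it exactly.

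For linear statistics, the criterion is a finite set of inequalities. Identify $c\in\{-1,0,1\}^T$ with the polynomial $c(\alpha)=\sum_jc_j\alpha^j$, and let $\mathcal P$ be the set of non-zero $c$ that are non-negative on $(0,1)$.

\begin{corollary}[Linear filters]
The statistic $\theta\cdot x$ lies in the rank closure of $\F$ if and only if $\theta\cdot c\ge0$ for all $c\in\mathcal P$. If all these inequalities are strict, it lies in the rank closure of $\F_K$ for some finite $K$.
\end{corollary}
\begin{proof}
The negative and positive parts of $c\in\mathcal P$ satisfy $c^-\sqsubseteq c^+$, which gives necessity. If $x\sqsubseteq y$, then $y-x=\int_0^\infty c_\tau\,d\tau$ with $c_\tau=[y>\tau]-[x>\tau]\in\mathcal P\cup\{0\}$. So the inequalities imply consistency. Also $c_\tau\ne0$ on a set of measure at least $\|x-y\|$, so strict inequalities give a margin after rescaling. Apply Theorems~\ref{thm:boundary}(ii) and~\ref{thm:margin}(iii).
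\end{proof}

The mean $W_2$ shows that strictness cannot be dropped from the second statement.

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{Where the cost comes from.}
With an unconstrained head, $T$ identity channels with distinct decays recover the whole sequence, because the Vandermonde matrix is invertible. With a monotone head, a shift register of $T$ states computes every monotone statistic. The boundary and the exponential cost arise from combining a monotone head with independent geometric channels.

\paragraph{Leaky maxima and gates.}
The leaky maximum $\max_j\alpha^jg(x_j)$ of \citet{tan2026b}, with $g\ge0$, cannot separate $(x,y)$ if each entry of $x$ is at most some entry of $y$ of equal or smaller lag. This condition holds when $x\sqsubseteq y$, by lexicographic comparison at a threshold just below the entry. It also holds for every pair in Lemma~\ref{lem:pairs}. So Theorems~\ref{thm:boundary}, \ref{thm:worst} and~\ref{thm:margin} remain true when any number of leaky maxima is supplied for free.

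Gates that depend only on the current exposure do not recover the window means either. Consider the update $e\leftarrow a(v)e+g(v)$ on input $v$, with $a$ non-decreasing in $(0,1)$ and $g\ge0$ non-decreasing. Write $a_0=a(0)$ and $a_1=a(1)$. From any common incoming state, the output on the block $1001$ exceeds that on $0110$ by
\[
(1-a_0a_1)\bigl(g(1)(1-a_0)-g(0)(1-a_1)\bigr)\ge0.
\]
Thus $W_w$ remains outside the rank closure for $3\le w<T$. Our results do not cover gates driven by time or external context, or vector-valued exposures.

\paragraph{Scope of the bounds.}
The results concern representation, and they say nothing about training or average error on a particular portfolio. The transforms in Appendix~\ref{app:margin} have very large dynamic range. The exponential lower bounds are asymptotic in $T$, and $N=1$ at $T=24$. The window results and the sharp dependence on $L$ hold for all $T\ge3$.

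\paragraph{Future work.}
The base of the exponential in C3 is only located between $2^{1/9}$ and $3$. We have also not classified the widths of linear filters on the boundary of the cone defined by $\mathcal P$, or described the rank closure of $\F_K$ in closed form for each fixed $K$.

\section{Conclusion}
A monotone bank of EWMA channels can rank exactly the statistics that respect the order $\sqsubseteq$. Trailing means of length $3\le w<T$ violate that order, so adding channels cannot repair them. For statistics that respect it, the worst-case number of channels is exponential in the horizon. Its dependence on the number of exposure levels is linear in general, doubly logarithmic under a margin, and constant for linear statistics with a margin.

\section*{Broader Impact Statement}
This work is theoretical and uses no data. It identifies risk mechanisms that a class of auditable scores cannot express, which may inform model validation. It makes no claim about the fairness or calibration of a deployed score.

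\appendix

\section{Polynomials with disjoint negative sets}\label{app:dips}

This appendix proves Lemma~\ref{lem:dips}. If $m=0$, take $u=(1,0,\dots,0)$ and $v=0$, so that $p=-1$. Assume $m\ge1$, and put
\[
\delta=\frac1{100N},\qquad n=7(m+8).
\]
Then $n+3\le T-2m-2$. As $a$ ranges over $0.8+(2k-1)\delta$ for $1\le k\le N$, the intervals $(a-\delta,a+\delta)$ are disjoint and lie in $(0.8,0.82)$. For each such $a$ we construct a polynomial $p$ of degree less than $n+3$, with coefficients in $\{-1,0,1\}$. It will be negative at $a$, at least $-1$ on $(0,1)$, and non-negative on $(0,1)\setminus(a-\delta,a+\delta)$. The positive and negative parts of its coefficient vector, padded with zeros, are the required $v^i$ and $u^i$.

\paragraph{A cubic with a narrow negative set.}
Let
\[
A=\frac{3(1+\delta^2)}{2a}<2,\qquad B=\frac1{2a^3}<1,\qquad H(z)=1-Az+Bz^3.
\]
For $z\in(0,1)$, put $s=z/a\le\frac54$. Then
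\[
H(z)=(1-s)^2(1+s/2)-\tfrac32\delta^2s.
\]
Hence $H(a)=-\frac32\delta^2$ and $H\ge-2\delta^2$ on $(0,1)$. If $H(z)<0$, then
\[
(z-a)^2<a^2\delta^2\frac{3s}{2+s}\le0.82^2\cdot\frac{15}{13}\,\delta^2<\delta^2.
\]

\paragraph{Making the coefficients integers.}
Set $q_j=0$ for $j<0$. For $j=0,\dots,n-1$, let $q_j$ be the unique number in $(0,1]$ for which
\[
c_j=q_j-Aq_{j-1}+Bq_{j-3}
\]
is an integer. Since $-2<-A<c_j\le1+B<2$, we have $c_j\in\{-1,0,1\}$. Also $q_0=1$. Define
\[
q(z)=\sum_{j<n}q_jz^j,\qquad p(z)=\sum_{j<n}c_jz^j+z^n+z^{n+1}+z^{n+2}.
\]
Comparing coefficients gives $p=Hq+\eta$, where
\[
\eta(z)=(1+Aq_{n-1}-Bq_{n-3})z^n+(1-Bq_{n-2})z^{n+1}+(1-Bq_{n-1})z^{n+2}.
\]
On $(0,1)$ we have $0\le\eta(z)\le5z^n$ and $1\le q(z)\le1/(1-z)$.

\paragraph{The sign of $p$.}
It follows that $p\ge0$ wherever $H\ge0$, and in particular outside $(a-\delta,a+\delta)$. Inside that interval, $q<6$ and so $p\ge-12\delta^2>-1$. Finally, $0.82^7<\frac14$ gives
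\[
p(a)\le-\tfrac32\delta^2+5a^n<4^{-m}\bigl(-1.5\cdot10^{-4}+5\cdot4^{-8}\bigr)<0.\qquad\qed
\]

\section{Small banks for statistics with a margin}\label{app:margin}

This appendix proves parts (i) and (iii) of Theorem~\ref{thm:margin}. Replacing $S(x)$ by $LS(x/L)$ preserves the margin, so we work on $\{0,\dots,L\}^T$. A \emph{level} is an integer $1\le\ell\le L$, and an \emph{interval} is a set of consecutive levels. Any non-negative increments $\Delta_\ell=g(\ell)-g(\ell-1)$ define an admissible transform. Formula \eqref{eq:layers} becomes
\begin{equation}\label{eq:grid}
e(x)-e(y)=\sum_{\ell=1}^L\Delta_\ell\,p_\ell(\alpha),\qquad
p_\ell(\alpha)=\sum_j\bigl(\mathbf 1[x_j\ge\ell]-\mathbf 1[y_j\ge\ell]\bigr)\alpha^j,
\end{equation}
with $|p_\ell|\le T$ on $(0,1)$.

\subsection{Shifted grids}
Set
\[
R=\lceil6T/\gamma\rceil,\qquad b=4TR,\qquad M=2b^2+1=O(T^4\gamma^{-2}),
\]
and fix $\lambda>TL/\beta$ with $\lambda>1$. For each \emph{shift} $k\in\{0,\dots,M-1\}$, let $\nu_k(\ell)$ be the exponent of the largest power of $b$ that divides $M\ell+k$.

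Consider a pair with $S(x)>S(y)$, and put $r=\|x-y\|\ge1$. Define
\[
I_j=\{\ell:\min(x_j,y_j)<\ell\le\max(x_j,y_j)\},\qquad U=\bigcup_jI_j.
\]
Then $|I_j|\le r$, and $p_\ell=0$ for $\ell\notin U$. Let $n\ge0$ be the least integer with $b^n\ge r$, and put $\rho=Mr/b^n$. Since $b^n<br$, we have $\rho>M/b>2b$. Call $k$ \emph{clean} if $\nu_k\le n$ throughout $U$.

\begin{lemma}[Counting shifts]\label{lem:shifts}
\begin{enumerate}
\item[(a)] For an interval $I$ and an integer $n'\ge0$, the number of pairs $(\ell,k)$ with $\ell\in I$ and $\nu_k(\ell)\ge n'$ differs from $M|I|/b^{n'}$ by less than $1$.
\item[(b)] For each $k$, an interval of at most $r$ levels contains at most one $\ell$ with $\nu_k(\ell)\ge n$.
\item[(c)] The number $E$ of shifts that are not clean is less than $\rho/(2R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the numbers $M\ell+k$ run once through $M|I|$ consecutive integers. For (b), $M$ is coprime to $b$, so two such levels differ by a multiple of $b^n\ge r$. For (c), apply (a) with $n'=n+1$ to each $I_j$. This gives $E\le T(\rho/b+1)<2T\rho/b=\rho/(2R)$.
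\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}(i)}

\paragraph{The bank.}
Label the levels by distinct binary strings of length $d=\lceil\log_2L\rceil$. We need a set $\Omega\subseteq\{0,1\}^d$ of masks such that every assignment of bits to at most $T$ positions agrees with some mask. There are at most $(2d)^T$ non-empty assignments, and a uniformly random mask agrees with a given one with probability at least $2^{-T}$. By the union bound, $\lceil T2^T\ln(2d)\rceil$ masks suffice.

For each shift $k$ and mask $\omega\in\Omega$, order the levels by increasing $\nu_k$. Break ties by the lexicographic order of the labels after adding $\omega$ modulo $2$. Give the level in position $t$ of this order the increment $\lambda^t$, and use the resulting transform with every decay in $\mathcal A$. The bank has at most
\[
3^TM|\Omega|=O(T^56^T\gamma^{-2}\log_2\log_2L)
\]
channels, and it does not depend on $S$. We show that it separates $(x,y)$.

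\paragraph{The margin gives a long winning interval.}
Call $\ell$ winning if $p_\ell$ is winning, and let $D$ be the number of winning levels. For $v\in\{0,\dots,L\}$, let $\phi(v)$ be the number of non-winning levels that are at most $v$. Apply $\phi$ entrywise to obtain $x'$ and $y'$.

For any non-decreasing $g$, the transform $g\circ\phi$ has zero increments at all winning levels. By \eqref{eq:grid} and Lemma~\ref{lem:dom}, $x'\sqsubseteq y'$. Also $\|x-x'\|\le D$, $\|y-y'\|\le D$ and $\|x'-y'\|\ge r-D$. The margin and the Lipschitz bound give
\[
0>S(y)-S(x)\ge\gamma(r-D)-2D\ge\gamma r-3D.
\]
So $D>\gamma r/3$. The entries of $x$ and $y$ cut the levels into at most $2T-1$ intervals on which $p_\ell$ is constant, and $p_\ell$ vanishes elsewhere. One of these intervals, $I^*$, is therefore winning and satisfies
\[
|I^*|\ge\frac{\gamma r}{6T}\ge\frac rR.
\]
Since $p_\ell$ is a fixed non-zero polynomial on $I^*$, this interval lies in some $I_j$. In particular $|I^*|\le r$.

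\paragraph{Some transform concentrates on that interval.}
By Lemma~\ref{lem:shifts}(a) and (b), more than $\rho/R-1\ge\rho/(2R)$ shifts $k$ have a level $\ell^*\in I^*$ with $\nu_k(\ell^*)\ge n$. By (c), one of these shifts is clean. For that shift, $\nu_k(\ell^*)=n$ is the maximum of $\nu_k$ on $U$. By (b), at most $T-1$ other levels of $U$ attain it.

For each such competitor, mark the first position at which its label differs from that of $\ell^*$. Choose $\omega\in\Omega$ so that the masked label of $\ell^*$ has a $1$ at every marked position. Then $\ell^*$ is the largest element of $U$ in the order for $(k,\omega)$. Choose $\alpha\in\mathcal A$ with $p_{\ell^*}(\alpha)\ge\beta$. By \eqref{eq:grid},
\[
e(x)-e(y)\ge\Delta_{\ell^*}\bigl(\beta-TL/\lambda\bigr)>0.
\]
Lemma~\ref{lem:sep}(ii) completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:margin}(iii)}
Let $S(x)=\theta\cdot x$. The Lipschitz condition says $\|\theta\|_1\le1$. If $c\in\{-1,0,1\}^T$ is non-zero and not winning, then $c^+\sqsubseteq c^-$, so the margin gives $\theta\cdot c\le-\gamma$.

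For each shift $k$, use the increments $\Delta_\ell=\lambda^{\nu_k(\ell)}$ with every decay in $\mathcal A$. This bank has at most $3^TM=O(T^43^T\gamma^{-2})$ channels, whatever the value of $L$. For the pair $(x,y)$, define
\[
c^k=\sum_{\ell\in U:\ \nu_k(\ell)\ge n}p_\ell.
\]
Its $j$th coefficient is
\[
\operatorname{sgn}(x_j-y_j)\,\#\{\ell\in I_j:\nu_k(\ell)\ge n\},
\]
which lies in $\{-1,0,1\}$ by Lemma~\ref{lem:shifts}(b). By (a), each coefficient of $\sum_kc^k$ is within $1$ of the corresponding entry of $Mb^{-n}(x-y)$. Hence
\begin{equation}\label{eq:avg}
\sum_k\theta\cdot c^k\ge Mb^{-n}\,\theta\cdot(x-y)-1>-1.
\end{equation}
Applying (a) and (b) to an $I_j$ of length $r$ shows that more than $\rho-1$ of the $c^k$ are non-zero.

Suppose that no clean shift has a winning $c^k$. Clean shifts with $c^k\ne0$ then contribute at most $-\gamma$ each to the sum in \eqref{eq:avg}, and the $E$ shifts that are not clean contribute at most $1$ each. Using (c), $\gamma\ge6/R$ and $\rho>2R$, we obtain
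\[
\sum_k\theta\cdot c^k\le-\gamma(\rho-1-E)+E\le1+2E-\gamma\rho<1-\frac{5\rho}R<-1.
\]
This contradicts \eqref{eq:avg}. So some clean shift $k$ has a winning $c^k$. For $\alpha\in\mathcal A$ with $c^k(\alpha)\ge\beta$, the corresponding channel satisfies
\[
e(x)-e(y)\ge\lambda^n\beta-TL\lambda^{n-1}>0.
\]
This proves the bound on every integer grid.

Finally, let $X\subset\mathbb R_{\ge0}^T$ be any finite set. For sufficiently large $\kappa$, applying $v\mapsto\lfloor\kappa v\rfloor$ entrywise preserves all strict inequalities between values of $\theta\cdot x$ on $X$. The image lies in an integer grid. Composing the transforms for that grid with this non-decreasing map gives a bank of the same size for $X$.\qed

\begin{thebibliography}{99}

\bibitem[Chambers and Echenique(2020)]{chambers2020}
C.~P. Chambers and F.~Echenique. The Pareto comparisons of a group of exponential discounters. \emph{Mathematics of Operations Research}, 45:622--640, 2020.

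\bibitem[Dietz and Matei(2016)]{dietz2016}
S.~Dietz and N.~A. Matei. Spaces for agreement: A theory of time-stochastic dominance and an application to climate change. \emph{Journal of the Association of Environmental and Resource Economists}, 3, 2016.

\bibitem[Dushnik and Miller(1941)]{dushnik1941}
B.~Dushnik and E.~W. Miller. Partially ordered sets. \emph{American Journal of Mathematics}, 63:600--610, 1941.

\bibitem[Erd\H{o}s and Szekeres(1935)]{erdos1935}
P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem[G\"unt\"urk(2003)]{gunturk2003}
C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Communications on Pure and Applied Mathematics}, 56:1608--1630, 2003.

\bibitem[G\"unt\"urk(2005)]{gunturk2005}
C.~S. G\"unt\"urk. Approximation by power series with $\pm1$ coefficients. \emph{International Mathematics Research Notices}, 2005.

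\bibitem[Hanson(1972)]{hanson1972}
D.~Hanson. On the product of the primes. \emph{Canadian Mathematical Bulletin}, 15:33--37, 1972.

\bibitem[Kolmogorov(1957)]{kolmogorov1957}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114:953--956, 1957.

\bibitem[Mikulincer and Reichman(2022)]{mikulincer2022}
D.~Mikulincer and D.~Reichman. Size and depth of monotone neural networks: Interpolation and approximation. In \emph{NeurIPS}, 2022. arXiv:2207.05275.

\bibitem[Sarangi et~al.(2025)]{sarangi2025}
S.~Sarangi, Y.~Sverdlov, N.~Dym, and A.~De. Monotone and separable set functions: Characterizations and neural models. In \emph{NeurIPS}, 2025. arXiv:2510.23634.

\bibitem[Shmerkin and Solomyak(2006)]{shmerkin2006}
P.~Shmerkin and B.~Solomyak. Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. \emph{Experimental Mathematics}, 15, 2006. arXiv:math/0504545.

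\bibitem[Sill(1997)]{sill1997}
J.~Sill. Monotonic networks. In \emph{NeurIPS}, 1997.

\bibitem[Spencer(1971)]{spencer1971}
J.~Spencer. Minimal scrambling sets of simple orders. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 22:349--353, 1971.

\bibitem[Tan(2026a)]{tan2026a}
Y.~L. Tan. Measuring learned monotone temporal aggregation at matched admissibility. arXiv:2610.05196, 2026.

\bibitem[Tan(2026b)]{tan2026b}
Y.~L. Tan. Learned monotone recurrent features in governed credit scoring: The price of the frame and the necessity of macro conditioning. arXiv:2610.08869, 2026.

\bibitem[Wang and Xue(2023)]{wang2023}
S.~Wang and B.~Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
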